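# Equilibrium Learning with Convex Policy Networks: A Short Convergence Proof for Pseudogradient Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Pseudogradient Ascent (NPGA) is a numerical method for finding Bayesian Nash equilibria (BNE) of auctions. Heidekrüger, Sutterer, Kohring, Fichtl and Bichler state that, under ex-interim monotonicity and with regular convex policy networks, it converges to an ex-ante $\epsilon$-BNE with $\epsilon\le Z(2L\sigma\sqrt d+\delta)$. Their argument passes through two auxiliary games and the convergence theory of dual averaging. We prove the result under their assumptions, with the smaller error $Z\delta$, from the fact that a concave function on $\mathbb R^d$ that is bounded below is constant. The proof also shows that these assumptions are degenerate: no player's parameters affect her own expected payoff. It needs just one of two conditions that the source imposes outside the displayed statement, bounded second moments or nonnegative bids. With neither, the statement is false. For nondegenerate games we give a second short proof, with error $Z(L\sigma\sqrt d+\delta)$, under a stability condition that the original argument uses implicitly.

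## 1 Introduction

Spectrum licenses, supply contracts and advertising slots are sold in auctions whose equilibria are seldom available in closed form. Predictions about bidding therefore often rest on numerical methods, and one would like to know when such methods are guaranteed to work.

NPGA, due to Heidekrüger et al. [6], gives each bidder a neural network and trains all networks at once from randomly perturbed payoff evaluations. Its convergence guarantee is Proposition 1 of [6]. The proof there replaces the Bayesian game by a game in parameter space, and then by a smoothed version of that game. It invokes a uniqueness theorem and a convergence theorem from [7], and carries the resulting equilibrium back through both approximations.

In this paper, we give a proof that needs none of these steps. A player's expected payoff is a concave function of her parameters, which range over a whole Euclidean space. Under the assumptions of [6] this function is bounded, so it is constant. Every parameter profile is then an approximate equilibrium, and the iterates form an $L^2$-bounded martingale.

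This establishes the full conclusion with a better constant, but it also shows that the guarantee involves no actual learning. We therefore add a variant that covers nonconstant payoffs, together with counterexamples showing that such a variant needs an extra hypothesis.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 describes the algorithm and states both results. Section 5 gives the examples, and Section 6 concludes. The proofs are in Appendices A and B. Appendix A is the entire proof of the result of [6].

## 2 Problem statement

**Bayesian games and auctions.** There are $n$ players. A type profile $v$ is drawn from a common prior. Player $i$ observes $v_i\in\mathcal V_i$, chooses an action $b_i$ from a convex set $\mathcal A_i\subseteq\mathbb R^{k_i}$, and receives the ex-post utility $u_i(v_i,b_i,b_{-i})$. In an auction the actions are bids.

The strategy space $\Sigma_i$ is a convex set of square-integrable maps $\beta_i:\mathcal V_i\to\mathcal A_i$. Convexity of $\mathcal A_i$ and $\Sigma_i$ is implicit in [6], which projects onto $\Sigma_i$ and considers convex functions on it. We identify strategies that agree almost everywhere and write $\|\beta_i\|_1=\mathbb E\|\beta_i(v_i)\|$. All maps are measurable. The ex-interim and ex-ante utilities

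$$\overline u_i(v_i,b_i,\beta_{-i})=\mathbb E\big[u_i(v_i,b_i,\beta_{-i}(v_{-i}))\mid v_i\big],\qquad \tilde u_i(\beta)=\mathbb E\big[\overline u_i(v_i,\beta_i(v_i),\beta_{-i})\big]$$

are assumed to exist and be finite.

**Approximate equilibria.** The ex-ante loss of player $i$ at the profile $\beta$ is

$$\tilde\ell_i(\beta)=\sup_{\beta_i'\in\Sigma_i}\tilde u_i(\beta_i',\beta_{-i})-\tilde u_i(\beta).$$

We call $\beta$ an *ex-ante $\epsilon$-BNE* if $\tilde\ell_i(\beta)\le\epsilon$ for every $i$. Convergence of strategies refers to $\|\cdot\|_1$.

## 3 Related work

*Gradient dynamics in games.* Rosen [11] proved uniqueness of equilibrium under strict monotonicity of the joint payoff gradient. Mertikopoulos and Zhou [7] proved almost sure convergence of dual averaging on compact action sets under the weaker condition of global variational stability. Both conditions compare profiles in which all players move. The condition of [6] holds the opponents fixed and gives only concavity in a player's own action. The appeal to [7] in the original proof therefore has a gap, which our proof avoids. Passing to a smoothed game also requires care. Drusvyatskiy, Fazel and Ratliff [3] retain strong monotonicity by assuming a Lipschitz Jacobian and a small smoothing radius.

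*Equilibrium learning in auctions.* The closest work is [6], and we know of no other argument for its proposition. A later article by the same authors [1] concerns local equilibria of symmetric auction games. Bichler et al. [2] show that the variational inequalities of first- and second-price auctions are not monotone.

*Convexity and stochastic approximation.* Our tools are classical. The constancy of bounded concave functions can be found in [10, §8]. The estimate $Z\delta$ for the approximation error and the second-moment computation follow [6], and both are rederived here. What we add is the observation that constancy applies and settles the proposition. Appendix B combines the supermartingale method of Gladyshev [5] and Robbins and Siegmund [9] with the Gaussian smoothing estimates of Nesterov and Spokoiny [8], and we claim no novelty for that technique.

The only results we use without proof are three forms of martingale convergence [4, Ch. 4]. An $L^2$-bounded martingale converges almost surely, and so does a nonnegative supermartingale. A square-integrable martingale converges almost surely on the event that its conditional increment variances have a finite sum. Appendix A uses only the first.

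## 4 Pseudogradient dynamics with convex policy networks

**Policy networks.** Player $i$ uses the strategy $\pi_i(\theta_i)=\pi_i(\,\cdot\,;\theta_i)\in\Sigma_i$, with $\theta_i\in\mathbb R^{d_i}$. The parameters are unconstrained, as stipulated in [6, Appendix A] and as the Gaussian perturbations below require. Put $d=\max_i d_i$ and

$$U_i(\theta)=\tilde u_i(\pi(\theta)),\qquad m_i(\theta)=\mathbb E\big[u_i(v_i,\pi(v;\theta))^2\big].$$

**Policy pseudogradients.** Fix $\sigma>0$, a number $P$ of perturbations, a starting point $\theta^0$, and deterministic step sizes $\gamma_t\ge0$. In round $t$, player $i$ draws independent vectors $\varepsilon_1,\dots,\varepsilon_P\sim\mathcal N(0,\sigma^2I_{d_i})$. Let $\varphi_p$ be her average utility at $(\theta_i^t+\varepsilon_p,\theta_{-i}^t)$ over a fresh, independent batch of type profiles. NPGA sets

$$\theta_i^{t+1}=\theta_i^t+\gamma_tg_i^t,\qquad g_i^t=\frac1{\sigma^2P}\sum_{p=1}^P(\varphi_p-\varphi_0)\,\varepsilon_p .$$

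The main text of [6] takes $\varphi_0=0$, while its supplement takes the batch average at $\theta^t$. We allow either choice.

Write $\mathbb E_t$ for expectation given the history before round $t$, and let $\varepsilon\sim\mathcal N(0,\sigma^2I_{d_i})$. Jensen's inequality and $(a-b)^2\le2a^2+2b^2$ give

$$\mathbb E_t\|g_i^t\|^2\le\frac2{\sigma^4}\,\mathbb E_\varepsilon\Big[\|\varepsilon\|^2\big(m_i(\theta_i^t+\varepsilon,\theta_{-i}^t)+m_i(\theta^t)\big)\Big].\tag{1}$$

Since $\varphi_0$ is independent of the perturbations, whenever this bound is finite we have

$$\mathbb E_t\,g_i^t=\Gamma_i(\theta^t),\qquad\text{where}\quad\Gamma_i(\theta)=\sigma^{-2}\,\mathbb E_\varepsilon\big[U_i(\theta_i+\varepsilon,\theta_{-i})\,\varepsilon\big].\tag{2}$$

**The convergence criterion.** The next two definitions are those of [6].

**Definition 1 (Strict ex-interim payoff monotonicity).** Each $\overline u_i$ is continuously differentiable in the player's own action, with gradient of norm at most $Z$. Moreover, for all $i$, all $\beta_{-i}$, all $a\ne b$ in $\mathcal A_i$ and almost every $v_i$,

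$$\big\langle\nabla\overline u_i(v_i,a,\beta_{-i})-\nabla\overline u_i(v_i,b,\beta_{-i}),\,a-b\big\rangle<0 .$$

**Definition 2 (Regular convex policy network).** There are $\delta,L>0$ such that each $\pi_i$ has three properties.

- **(C)** If $f:\Sigma_i\to\mathbb R$ is convex, then so is $f\circ\pi_i$.
- **(A)** Each $\beta_i\in\Sigma_i$ satisfies $\|\beta_i-\pi_i(x)\|_1\le\delta$ for some $x\in\mathbb R^{d_i}$.
- **(L)** $\|\pi_i(x)-\pi_i(y)\|_1\le L\|x-y\|$ for all $x,y\in\mathbb R^{d_i}$.

Two more conditions appear in [6] outside the displayed proposition.

- **(M)** *Bounded second moments:* there is $S<\infty$ with $m_i(\theta)\le S$ for all $i$ and $\theta$.
- **(N)** *Nonnegative bids:* $\mathcal A_i\subseteq\mathbb R_+^{k_i}$ for all $i$.

The supplement of [6] imposes (M), for all strategy profiles, in proving part 2 of its lemma, and says that this assumption was omitted from the main text. Condition (N) belongs to the auction model of [6, Section 2]. Either one suffices for us.

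**Proposition 1.** *Let the game and the networks satisfy Definitions 1 and 2, and assume (M) or (N). Then $\pi(\theta)$ is an ex-ante $Z\delta$-BNE for every $\theta$. If $\sum_t\gamma_t^2<\infty$, the NPGA strategies $\pi(\theta^t)$ converge almost surely to such a profile. Under (M), the parameters converge as well.*

Since $Z\delta\le Z(2L\sigma\sqrt d+\delta)$, this contains Proposition 1 of [6]. The proof is in Appendix A.

**A nondegenerate criterion.** That proof shows that $U_i$ does not depend on $\theta_i$. Under (N), even the strategy $\pi_i(\theta_i)$ does not, so $\delta$ is at least half the diameter of $\Sigma_i$. To admit nonconstant payoffs, we let the moments grow and make explicit the stability condition needed to apply [7].

**Proposition 2.** *Let the game and the networks satisfy Definitions 1 and 2, and let $m_i(\theta)\le S(1+\|\theta\|^2)$ for all $i$ and $\theta$. Suppose that $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ is continuous and that some $\theta^*$ satisfies*

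$$\langle\Gamma(\theta),\theta-\theta^*\rangle<0\quad\text{for all }\theta\ne\theta^*.\tag{3}$$

*If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then $\theta^t\to\theta^*$ almost surely, and $\pi(\theta^*)$ is an ex-ante $Z(L\sigma\sqrt d+\delta)$-BNE.*

Condition (3) is global variational stability for the smoothed game. It holds, for instance, if $-\Gamma$ is strictly monotone and has a zero. The proof, in Appendix B, uses (C) and the inequality in Definition 1 only to make $U_i$ concave in $\theta_i$. They may be replaced by that property.

## 5 Examples

In all three examples each player has a single type, $\mathcal A_i=\mathbb R$, and $\pi_i(\theta_i)=\theta_i$. Definition 2 then holds with $L=1$ and any $\delta>0$. Each utility is smooth, Lipschitz, and strictly concave in the player's own action. Hence Definition 1 holds, $\Gamma$ is continuous, and the moment bound of Proposition 2 holds. Integration by parts gives $\Gamma_i(\theta)=\mathbb E\,\partial_iu_i(\theta_i+\varepsilon,\theta_{-i})$.

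We write $r(x)=\sqrt{1+x^2}$, so that $|r'|<1$ and $r''>0$.

### 5.1 A game without approximate equilibria

Let $u_i(b)=2b_i-r(b_i)$. The derivative in $b_i$ exceeds $1$, so every profile has infinite loss. No choice of step sizes can lead to an $\epsilon$-BNE. The proposition of [6] is therefore false if it is read for arbitrary Bayesian games with neither (M) nor (N).

### 5.2 A jointly monotone game in which NPGA does not converge

Replacing (M) and (N) by Rosen's joint monotonicity and the existence of an equilibrium does not help. Fix $\sigma>0$, let $\Phi$ be the standard normal distribution function, and set

$$h(s)=\int_1^s\big(\Phi(x)-\Phi(1)\big)\,dx,\qquad\eta=\Phi(1)-\Phi\left(\sqrt{\frac{1+\sigma^2}{1+4\sigma^2}}\right)>0 .$$

Two players share the utility $-h(b_1+2b_2)-\eta\,r(b_2)$. It is strictly concave on $\mathbb R^2$ and has its maximum at $(1,0)$. The game is thus strictly monotone in the joint sense and has a unique equilibrium.

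Put $s=\theta_1+2\theta_2$. The identity $\mathbb E\,\Phi(s+c\varepsilon)=\Phi\big(s/\sqrt{1+c^2\sigma^2}\big)$ gives

$$\Gamma_1(\theta)=\Phi(1)-\Phi\Big(\frac s{\sqrt{1+\sigma^2}}\Big),\qquad\Gamma_2(\theta)=2\Phi(1)-2\Phi\Big(\frac s{\sqrt{1+4\sigma^2}}\Big)-\eta\,\mathbb E\,r'(\theta_2+\varepsilon).$$

If $\Gamma_1(\theta)=0$, then $s=\sqrt{1+\sigma^2}$ and $\Gamma_2(\theta)\ge2\eta-\eta>0$. So $\Gamma$ has no zero.

Now let $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, and consider the event that $\theta^t$ has a limit $\theta^\infty$. By (1), the martingale with increments $\gamma_t(g^t-\Gamma(\theta^t))$ is square-integrable, and its conditional variances are summable on this event. It therefore converges almost surely on the event, and then so does $\sum_t\gamma_t\Gamma(\theta^t)$. This is impossible, because $\Gamma(\theta^t)\to\Gamma(\theta^\infty)\ne0$. Hence NPGA converges with probability zero. This is why (3) is imposed on $\Gamma$ rather than on the original game.

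### 5.3 A game in which NPGA learns

Let two players share the utility $-r(b_1-b_2)-r(b_1)$. The function $\kappa(s)=\mathbb E\,r'(s+\varepsilon)$ is odd and strictly increasing, and

$$\langle\Gamma(\theta),\theta\rangle=-(\theta_1-\theta_2)\,\kappa(\theta_1-\theta_2)-\theta_1\kappa(\theta_1)<0\qquad(\theta\ne0).$$

Proposition 2 gives convergence to the equilibrium $0$ from every starting point.

## 6 Conclusion and future work

Under the assumptions of [6], the convergence guarantee for NPGA follows from one fact about concave functions and the convergence of $L^2$-bounded martingales. The same argument shows that those assumptions cannot explain the method's success in experiments. Proposition 2 permits nontrivial learning, but it still requires concavity on the whole parameter space, which rules out payoffs that are bounded and nonconstant in a player's own parameters. A guarantee for the networks used in practice will need a local condition, or constrained parameters.

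## A Proof of Proposition 1

*Proof.* By Definition 1, $\overline u_i(v_i,\cdot,\beta_{-i})$ is concave and $Z$-Lipschitz for almost every $v_i$. (To obtain a single null set, use a countable dense set of pairs $a,b$ and continuity of the gradient.) Taking expectations, $\tilde u_i(\cdot,\beta_{-i})$ is concave and $Z$-Lipschitz for $\|\cdot\|_1$. By (C), $U_i$ is concave in $\theta_i$. By (A), any deviation can be replaced by a network at a cost of at most $Z\delta$, so

$$\tilde\ell_i(\pi(\theta))\le Z\delta+\sup_xU_i(x,\theta_{-i})-U_i(\theta).\tag{4}$$

A concave function $f:\mathbb R^{d_i}\to\mathbb R$ that is bounded below is constant. Indeed, for all $x,y$ and $s\ge1$,

$$f(y)\ge\Big(1-\frac1s\Big)f(x)+\frac1s\,f\big(x+s(y-x)\big)\ge\Big(1-\frac1s\Big)f(x)+\frac{\inf f}s,$$

and letting $s\to\infty$ gives $f(y)\ge f(x)$.

*Assume (M).* Then $U_i\ge-\sqrt S$, so $U_i$ is constant in $\theta_i$. By (4), every $\pi(\theta)$ is a $Z\delta$-BNE. By (2) and (1), $\mathbb E_tg_i^t=0$ and $\mathbb E_t\|g_i^t\|^2\le4Sd_i/\sigma^2$. Since $\sum_t\gamma_t^2<\infty$, the sequence $\theta^t$ is an $L^2$-bounded martingale and has an almost sure limit $\theta^\infty$. By (L), $\pi(\theta^t)\to\pi(\theta^\infty)$.

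*Assume (N) instead.* For a measurable set $B\subseteq\mathcal V_i$ and a coordinate $j$, the functional $f(\beta_i)=\mathbb E[\mathbf 1_B(v_i)\,\beta_{i,j}(v_i)]$ is linear and nonnegative. By (C) applied to $-f$, the function $f\circ\pi_i$ is concave. Being nonnegative, it is constant. As $B$ and $j$ are arbitrary, $\pi_i(\theta_i)$ is the same strategy for all $\theta_i$. The sequence $\pi(\theta^t)$ is therefore constant, and by (4) its value is a $Z\delta$-BNE. ∎

## B Proof of Proposition 2

*Proof.* The first paragraph of Appendix A uses neither (M) nor (N). So (4) holds and $U_i$ is concave in $\theta_i$. By (L), $U_i$ is also $ZL$-Lipschitz in $\theta_i$.

*Convergence.* Put $W_t=1+\|\theta^t-\theta^*\|^2$ and $q(\theta)=\langle\Gamma(\theta),\theta^*-\theta\rangle\ge0$. By (1) and the moment bound, $\mathbb E_t\|g^t\|^2\le KW_t$ for some constant $K$. Expanding the square and using (2),

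$$\mathbb E_tW_{t+1}\le(1+K\gamma_t^2)\,W_t-2\gamma_tq(\theta^t).$$

The numbers $c_t=\prod_{s\ge t}(1+K\gamma_s^2)$ are finite and decrease to $1$. Hence

$$c_tW_t+2\sum_{s<t}\gamma_sq(\theta^s)$$

is a nonnegative supermartingale and converges almost surely. Its second term is nondecreasing, so almost surely $\sum_t\gamma_tq(\theta^t)<\infty$ and $W_t$ has a finite limit. If that limit exceeded $1$, the iterates would eventually stay in a compact set not containing $\theta^*$. On that set $q$ has a positive minimum, contradicting $\sum_t\gamma_t=\infty$. Thus $\theta^t\to\theta^*$.

*The error at the limit.* We have $q(\theta^*+s\Gamma(\theta^*))\ge0$ for $s>0$. Dividing by $s$ and letting $s\downarrow0$ shows that $\Gamma(\theta^*)=0$. Fix $i$ and put

$$f(x)=U_i(x,\theta_{-i}^*),\qquad f_\sigma(x)=\mathbb E f(x+\varepsilon).$$

The function $f_\sigma$ is concave, and differentiating the Gaussian density gives $\nabla f_\sigma(\theta_i^*)=\Gamma_i(\theta^*)=0$. So $\theta_i^*$ maximizes $f_\sigma$. For every $x$,

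$$f(x)-ZL\sigma\sqrt{d_i}\le f_\sigma(x)\le f_\sigma(\theta_i^*)\le f(\theta_i^*).$$

The first inequality uses $\mathbb E\|\varepsilon\|\le\sigma\sqrt{d_i}$, and the last is Jensen's. Inserting this into (4) gives $\tilde\ell_i(\pi(\theta^*))\le Z(L\sigma\sqrt d+\delta)$. ∎
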